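# Globally Near-Optimal Semistable $\mathcal H_2$ Design of Bounded Directed Consensus Weights on Lattice-Like Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic semistabilizer is a gain that has the topology of a noisy network, makes the network semistable, and minimizes a steady-state quadratic cost. Finding one is a nonconvex problem. This report treats the case of average consensus with bounded, nonnegative, directed link weights. The plant and cost are local and bounded, and the cost penalizes disagreement on every link. For bounded-degree networks that fill a box of dimension $d\geq2$, and for each $\varepsilon>0$, we give a polynomial-time algorithm whose cost is within a factor $1+\varepsilon$ of the global infimum. It applies to independent link noises of comparable intensities. If the total weight of each link is bounded below, it also applies to any noise whose covariance is dominated by the Laplacian and, for $d\geq3$, to node noise. The algorithm couples local designs through a linear program for a network-wide current. We also prove that on subgraphs of the cubic lattice, with fixed total link weights, no such approximation scheme exists unless P = NP.

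## I. Introduction

Hui and Liu [1] formulated the linear-quadratic semistabilizer (LQS) problem for networks that must settle at an equilibrium selected by their initial state. The gain is restricted to the links of the plant, and performance is the steady-state variance under white noise. They observed that the problem is nonconvex and proposed a particle swarm heuristic. This leaves open whether a provably near-optimal gain can be computed for a large network.

Two examples motivate the case studied here. The first is a network of reservoirs or processors that must share a conserved quantity equally, while every transfer between neighbors is disturbed. The second is a sensor network that averages its readings, with noise at each node. In both examples the closed loop must reach *average consensus*. The two directions of a link may carry different weights, provided that the weighted digraph is balanced [2].

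For symmetric weights and particular costs, the design is convex [3], [4]. Scaling limits for spatially invariant weights are given in [5]. Nonsymmetric, spatially varying gains can perform better, but the homotopy method of [6] that finds them has no global guarantee. Convex reformulations based on quadratic invariance [7] do not cover static gains on a sparse connected graph. Shin *et al.* [8] approach centralized performance by enlarging the communication radius, using a stability margin independent of the network size. Here the links are fixed, and the margin of every admissible design tends to zero as the lattice grows. The hardness results in [9], [10] concern the existence of a stabilizing gain, whereas feasibility is trivial here. We know of no earlier approximation scheme for the global $\mathcal H_2$ optimum over directed consensus weights.

The first part of this report constructs such a scheme (Theorem 5.1). It assumes bounded nonnegative weights, a lattice-like network of dimension $d\geq2$, and the conditions on data and noise in Section II. The data need not be periodic or symmetric. We show that the cost is nearly a sum of local terms despite the slow consensus modes. The constraints still act over long distances, because the antisymmetric part of the weights is a conserved current. The key step (Theorem 4.1) interleaves local designs that carry different currents, so that the result has their average current and nearly their average cost. A linear program can then coordinate the whole network.

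The second part shows that the geometric hypothesis cannot simply be dropped. On subgraphs of $\mathbb Z^3$, with fixed total link weights, approximation within some constant factor is NP-hard (Theorem 6.1). These graphs have small separators, so decomposition into independent clusters, in the manner of Baker [11], cannot by itself solve the problem.

Several tools are borrowed. The decay estimate follows Nash [12]. The interleaving is a network version of the lamination of divergence-free fields [13], [14], and the choice of scale is a quantitative differentiation argument [15]. That circulation can speed up relaxation is known from [16]. NP-hardness of nonconvex flow problems is classical [17].

## II. Problem Formulation for Network Systems

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected graph with $n\geq2$ nodes. Give each link $e$ a reference orientation from a tail $e^-$ to a head $e^+$. Let $b_e\in\mathbb R^n$ have entry $1$ at $e^-$, entry $-1$ at $e^+$, and zeros elsewhere. Put
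$$\Delta=\sum_e b_eb_e^{\rm T},\qquad \Pi=I-\mathbf 1\mathbf 1^{\rm T}/n .$$
A *current* is a vector $c\in\mathbb R^{\mathcal E}$. It is a *circulation* if $\operatorname{div}c=\sum_ec_eb_e$ vanishes. A matrix *has the topology of* $\mathcal G$ if its nonzero off-diagonal entries lie on links.

As in [1], consider
$$\dot x=Ax+u+Dw,\qquad u=Kx,$$
where $w$ is standard white noise and $A$ and $K$ have the topology of $\mathcal G$. Write $F=A+K$ and $N=DD^{\rm T}$. For a link $e$ from $i$ to $j$, define $s_e$ and $c_e$ by
$$F_{ji}=s_e+c_e,\qquad F_{ij}=s_e-c_e. \tag{1}$$
Given $\underline s\in[0,1]$, the gain $K$ is *admissible* if:

*i)* $F$ is semistable with $\lim_{t\to\infty}e^{Ft}=\mathbf 1\mathbf 1^{\rm T}/n$.

*ii)* $|c_e|\leq s_e$ and $\underline s\leq s_e\leq1$ for every link.

Condition *ii)* says that both directed weights are nonnegative and that their sum lies in $[2\underline s,2]$. Under *ii)*, condition *i)* holds exactly when $F\mathbf 1=0$, $c$ is a circulation, and the links with $s_e>0$ connect all nodes. In that case
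$$F+F^{\rm T}=-2S,\qquad S=\sum_es_eb_eb_e^{\rm T}. \tag{2}$$

We assume $N\mathbf 1=0$, which is necessary for a bounded covariance [1, Lemma 3.2]. With $x_\infty=\lim_{t\to\infty}\mathbb E[x(t)]$ and $\tilde R=R_1+K^{\rm T}R_2K$, the LQS cost is
$$J(K)=\lim_{t\to\infty}\mathbb E\big[(x-x_\infty)^{\rm T}\tilde R(x-x_\infty)\big]=\operatorname{tr}\tilde RX,\qquad X=\int_0^\infty e^{Ft}Ne^{F^{\rm T}t}\,{\rm d}t. \tag{3}$$
Here $x(0)$ is deterministic. A random initial state, independent of $w$ and with covariance $V$, adds $(\mathbf 1^{\rm T}V\mathbf 1)(\mathbf 1^{\rm T}\tilde R\mathbf 1)/n^2$. This term does not depend on $K$, since $K\mathbf 1=-A\mathbf 1$. Let $J^*$ be the infimum of (3) over admissible gains.

Fix a constant $\Lambda\geq1$.

**Definition 2.1.** The network is *lattice-like of dimension $d$* if its nodes are partitioned into given cells $\mathcal V_z$, $z\in\{0,\dots,L-1\}^d$, such that:

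- each cell has between $1$ and $\Lambda$ nodes and induces a connected subgraph;
- cells whose indices differ by a unit vector are joined by a link;
- for each link $e$, the index of the cell of $e^+$ minus that of $e^-$ is congruent modulo $L$ to a vector $\xi_e\in\mathbb Z^d$ with $\|\xi_e\|_\infty\leq\Lambda$.

Grids and tori with any fixed communication range are examples. So are irregular disk graphs in which each sufficiently small square contains at least one and at most $\Lambda$ nodes.

**Assumption 2.1.** All degrees are at most $\Lambda$. The weights $R_1,R_2\geq0$ have the topology of $\mathcal G$. Moreover,
$$\|A\|,\|R_1\|,\|R_2\|\leq\Lambda,\qquad R_1\geq\Delta/\Lambda,\qquad \operatorname{tr}N\geq n/\Lambda .$$

**Assumption 2.2.** One of the following holds.

*a)* $\underline s=0$ and $N=\sum_en_eb_eb_e^{\rm T}$ with $1/\Lambda\leq n_e\leq\Lambda$.

*b)* $\underline s\geq1/\Lambda$ and $N\leq\Lambda\Delta$.

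*c)* $\underline s\geq1/\Lambda$, $N\leq\Lambda\Pi$, and $\mathcal G$ is lattice-like of dimension $d\geq3$.

Case *a)* is independent link noise, and it allows links to be switched off. Case *b)* includes, for suitable $\Lambda$, every bounded $D$ with the topology of $\mathcal G$ and zero column sums. Case *c)* includes the deviation from the running average under node noise, as in [3], [5].

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\Lambda$.

## III. Mathematical Preliminaries

Assumptions 2.1 and 2.2 hold in this section. The first result takes the place of a stability margin.

**Lemma 3.1.** If $K$ is admissible and $\underline s\geq1/\Lambda$, then
$$\|e^{Ft}\Pi\|_{\rm F}^2\leq Cn(1+t)^{-p/2}.$$
Here $p=1$ in general, and $p=d$ for a lattice-like network.

*Proof.* Let $Y=e^{Ft}\Pi e^{F^{\rm T}t}$ and $y=\operatorname{tr}Y/n$. By (2), $0\leq Y\leq\Pi$ and $\dot y=-2\operatorname{tr}(SY)/n$. Lemma A.1 in the Appendix, with $k=2/y$, gives
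$$y\leq Cy^{-2/p}\operatorname{tr}(\Delta Y)/n+y/2 .$$
Since $S\geq\Delta/\Lambda$, it follows that $\dot y\leq-y^{1+2/p}/C$. Integrating from $y(0)\leq1$ proves the claim. ∎

**Lemma 3.2.** If $K$ is admissible and $N\leq2\gamma S$, then $X\leq\gamma\Pi$. Furthermore, $n/(2\Lambda^2)\leq J^*\leq Cn$.

*Proof.* The first claim follows from $\int_0^\infty e^{Ft}(2S)e^{F^{\rm T}t}{\rm d}t=\Pi$. Taking traces in $FX+XF^{\rm T}+N=0$ gives $2\operatorname{tr}SX=\operatorname{tr}N$. Since $R_1\geq S/\Lambda$, this yields the lower bound. For the upper bound take $F=-\Delta$. Use the first claim in cases *a)* and *b)*, and Lemma 3.1 in case *c)*. ∎

Shifting $F$ by a multiple of $I$ would destroy consensus. Damping that is collocated with the noise preserves consensus, and by passivity it cannot increase the covariance.

**Lemma 3.3.** In case *a)*, let $K$ be admissible and $0<\eta\leq1$. Then the gain $K'$ with closed loop $F'=(F-\eta N)/(1+\Lambda\eta)$ is admissible, has $s'_e\geq\eta/(\Lambda+\Lambda^2)$ on every link, and satisfies
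$$J(K')^{1/2}\leq(1+\Lambda\eta)^{1/2}J(K)^{1/2}+C\sqrt{\eta n}.$$

*Proof.* We have $s'_e=(s_e+\eta n_e)/(1+\Lambda\eta)$ and $c'=c/(1+\Lambda\eta)$, which gives the first two claims.

Both $F$ and $F-\eta N$ are Hurwitz on $\mathbf 1^\perp$. On that space let
$$G=(\jmath\omega I-F)^{-1}D,\qquad G_\eta=(\jmath\omega I-F+\eta N)^{-1}D .$$
Since $D^{\rm T}G+G^*D=2G^*SG\geq0$, the matrix $I+\eta D^{\rm T}G$ has an inverse of norm at most one. Also $G_\eta=G(I+\eta D^{\rm T}G)^{-1}$, so $G_\eta G_\eta^*\leq GG^*$. By Plancherel's theorem, the covariance $X_\eta$ of $F-\eta N$ satisfies $X_\eta\leq X$. The argument of Lemma 3.2 also gives $X_\eta\leq\Pi/(2\eta)$.

The covariance of $F'$ is $X'=(1+\Lambda\eta)X_\eta$, and $\|K'-K\|\leq C\eta$. By the triangle inequality for the Frobenius norm,
$$J(K')^{1/2}\leq(\operatorname{tr}\tilde RX')^{1/2}+C\eta(\operatorname{tr}X')^{1/2}.$$
Now insert the two bounds on $X_\eta$. ∎

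In cases *b)* and *c)*, write $s_e=\max\{|c_e|,\sigma_e\}$. The admissible gains are then exactly those given by *admissible pairs* $(c,\sigma)$, where $c$ is a circulation, $\|c\|_\infty\leq1$, and $\sigma\in[\underline s,1]^{\mathcal E}$.

**Lemma 3.4.** Assume case *b)* or *c)*, and let $\delta>0$. There are integers $r,M\geq1$, depending only on $\delta,d,\Lambda$, and functions $\Phi_i(c,\sigma)$, $i\in\mathcal V$, defined for all currents $c$, such that:

*i)* $|\Phi_i|\leq M$, and $\Phi_i$ is $M$-Lipschitz in the maximum norm.

*ii)* $\Phi_i$ is determined by the data and variables within graph distance $r$ of $i$. It can be evaluated exactly when these are rational.

*iii)* $|J-\sum_i\Phi_i|\leq\delta n$ for every admissible pair.

*Proof.* Let $X_T=\int_T^\infty e^{Ft}Ne^{F^{\rm T}t}{\rm d}t=e^{FT}Xe^{F^{\rm T}T}$. In case *b)*, Lemmas 3.1 and 3.2 give
$$\operatorname{tr}X_T\leq C\|e^{FT}\Pi\|_{\rm F}^2\leq CnT^{-1/2}.$$
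In case *c)*, integrating the estimate of Lemma 3.1 gives the same bound for $T\geq1$. Since $\|\tilde R\|\leq C$, we can choose an integer $T$ with $\operatorname{tr}\tilde RX_T\leq\delta n/2$.

Let $E(t)$ be a Taylor polynomial of $e^{Ft}$, and define
$$\Phi_i=\int_0^T\big[\tilde RE(t)NE(t)^{\rm T}\big]_{ii}\,{\rm d}t .$$
Since $\|F\|,\|N\|\leq C$, a degree depending only on $\delta,d,\Lambda$ gives *iii)*. For an arbitrary current, first clip its entries to $[-1,1]$, and then define $F$ by (1) and $F_{ii}=-\sum_{e\ni i}s_e$. The function $\Phi_i$ is a polynomial with bounded degree and coefficients in boundedly many nearby entries of $F$. This gives *i)* and *ii)*. ∎

**Example 3.1.** Consider a ring of even length with $A=-\Delta$, $\underline s=1$, and $R_1=N=\sum_en_eb_eb_e^{\rm T}$. The only design variable is a constant current $c\in[-1,1]$.

*Type I.* Let $n_e=2$ and $R_2=I/2$. Then $X=\Pi$ and $\|K\|_{\rm F}^2=2nc^2$, so $J/n=4+c^2$.

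*Type II.* Let $n_e=2+(-1)^e$ and $R_2=0$. Write $N=2\Delta+N_1$ and $X=\Pi+X_1$. The Lyapunov equation gives $2\operatorname{tr}\Delta X_1=\operatorname{tr}N_1=0$. Hence
$$J/n=4+\frac1n\operatorname{tr}N_1X_1=4+\int_0^\infty\sum_e(-1)^e(b_e^{\rm T}e^{Ft}b_0)^2\,{\rm d}t .$$
The sequence $b_e^{\rm T}e^{Ft}b_0$ has Fourier transform
$$(2-2\cos\theta)\exp[-t(2-2\cos\theta+2\jmath c\sin\theta)].$$
The alternating sum pairs the frequencies $\theta$ and $\pi-\theta$, so its time integral is the average of $\sin^2\theta/(1+\jmath c\sin\theta)$ over the frequencies. Thus $J/n\to4+\Psi(c^2)$ as $n\to\infty$, where
$$\Psi(v)=\frac1{2\pi}\int_0^{2\pi}\frac{\sin^2\theta}{1+v\sin^2\theta}\,{\rm d}\theta=\frac1{1+v+\sqrt{1+v}}. \tag{4}$$
Since $\Psi$ is strictly decreasing, the cost is nonconvex in $c$. The symmetric design is the worst one, although the plant is symmetric. ▲

## IV. Uniform Currents and Convexification

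In this section the network is lattice-like of dimension $d\geq2$, and $r$, $M$, and $\Phi_i$ are those of Lemma 3.4.

### A. Uniform Currents

Let $\rho$ be a large integer. A *cube of level $j$* is a set of cell indices of the form $P=\rho^jz_0+\{0,\dots,\rho^j-1\}^d$. Its *subcubes* are the $\rho^d$ cubes of level $j-1$ that it contains. Let $|P|$ be its number of cells, $\mathcal V_P$ its set of nodes, and $\mathcal E_P$ the set of links with head in $\mathcal V_P$.

A node of $\mathcal V_P$ is *interior* if its cell is farther than $r\Lambda$ from every face of $P$. Let $\Phi_P$ be the sum of $\Phi_i$ over the interior nodes. It depends only on the variables on $\mathcal E_P$. The *mean* of a current on $P$ is
$$a_P(c)=\frac1{|P|}\sum_{e\in\mathcal E_P}c_e\xi_e\in\mathbb R^d .$$

**Definition 4.1.** A *pattern* on $P$ is a pair $(c,\sigma)$ on $\mathcal E_P$ with $|c_e|\leq1$, $\sigma_e\in[\underline s,1]$, and $\operatorname{div}c=0$ at the interior nodes. A current or pattern is *uniform* on $P$ if $|a_B(c)-a_P(c)|\leq1/\rho$ for every subcube $B$.

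A uniform current may vary arbitrarily from link to link, since only its coarse means are constrained. Let $j_*=\rho^{d+3}+2$, and let $\Omega$ be the union of the cubes of level $j_*$.

**Lemma 4.1.** For every current with $\|c\|_\infty\leq1$ there is a level $j\in\{3,\dots,j_*\}$ such that the level-$j$ cubes in $\Omega$ on which $c$ is not uniform contain at most $Cn/\rho$ nodes.

*Proof.* The means over nested cubes form a bounded martingale. Its increments are orthogonal, so
$$\sum_{j=3}^{j_*}\ \sum_{P\subseteq\Omega\text{ of level }j}\ \sum_{B\text{ subcube of }P}|B|\,|a_B(c)-a_P(c)|^2\leq Cn .$$
Some level contributes at most $Cn\rho^{-d-3}$. Each nonuniform cube of that level contributes at least $|P|\rho^{-d-2}$. ∎

Now fix a cube $P$ of side $m=\rho^j$ with $j\geq3$. Assign to each node $i\in\mathcal V_P$ the position $y_i\in[0,1)^d$ of its cell, measured from the corner of $P$ and divided by $m$. For a function $\phi$ supported in $(0,1)^d$, let $\phi c$ be the current $e\mapsto\phi(y_{e^-})c_e$, taken to be zero if $e^-\notin\mathcal V_P$. The next result says that uniform currents can be modulated as if they were constant vector fields.

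**Lemma 4.2.** Let $c^k$ be finitely many currents on $\mathcal E_P$, bounded by $C$ and divergence-free at the interior nodes. Suppose that $|a_B(c^k)-a_k|\leq1/\rho$ for every subcube $B$, where $a_k\in\mathbb R^d$. Let $\phi_k$ be smooth functions supported in $[\beta,1-\beta]^d$ with
$$\sum_k\|\phi_k\|_{C^2}\leq H,\qquad \sum_ka_k\cdot\nabla\phi_k=0 .$$
If $\rho$ is large in terms of $\beta,r,\Lambda$, then there is a circulation $g$ on the links inside $\mathcal V_P$ with
$$\Big\|g-\sum_k\phi_kc^k\Big\|_\infty\leq CH/\rho .$$

*Proof.* Let $f=\operatorname{div}\sum_k\phi_kc^k$. For large $\rho$, the support of this current touches only interior nodes. Hence $f$ sums to zero on $\mathcal V_P$, and
$$f(i)=\sum_k\sum_{e:\,e^+=i}c^k_e\big[\phi_k(y_i)-\phi_k(y_{e^-})\big].$$
In particular, $|f|\leq CH/m$.

Let $y_B$ be the position of a node of the subcube $B$. For $i\in\mathcal V_B$, the bracket equals $m^{-1}\nabla\phi_k(y_B)\cdot\xi_e+O(\|\phi_k\|_{C^2}/(m\rho))$. Therefore
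$$\sum_{i\in\mathcal V_B}f(i)=\frac{|B|}m\sum_k\nabla\phi_k(y_B)\cdot a_B(c^k)+O\Big(\frac{H|B|}{m\rho}\Big)=O\Big(\frac{H|B|}{m\rho}\Big).$$

Let $\bar f$ be obtained by averaging $f$ over each $\mathcal V_B$, so that $|\bar f|\leq CH/(m\rho)$. Apply Lemma A.2 to $f-\bar f$ in each subcube, whose side is $m/\rho$, and to $\bar f$ in $P$. This gives a current with divergence $f$ and maximum norm at most $CH/\rho$. Subtracting it from $\sum_k\phi_kc^k$ gives $g$. ∎

### B. Convexification

Averaging several designs link by link can increase a nonconvex cost. For uniform patterns, almost all of this increase can be undone inside the cube, without changing any current that crosses its boundary.

**Theorem 4.1.** For every $\gamma>0$ there is $\rho_0$, depending only on $\gamma,r,M,d,\Lambda$, such that the following holds for $\rho\geq\rho_0$. Let $P$ have level at least $3$. Let $\nu$ be a finitely supported probability distribution on the uniform patterns of $P$, with expected current $\bar c$. Then there are a circulation $g$ on the links inside $\mathcal V_P$ and $\sigma\in[\underline s,1]^{\mathcal E_P}$ such that
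$$\|\bar c+g\|_\infty\leq1+\gamma,\qquad \Phi_P(\bar c+g,\sigma)\leq\mathbb E_\nu[\Phi_P]+\gamma|P| .$$

*Proof.* Let $\beta>0$ be small. All auxiliary parameters below are chosen before $\rho$.

*Step 1: Reduction to boundedly many patterns.* By convexity, $\bar c$ is uniform. Put $\bar a=a_P(\bar c)$. Draw $2^h$ independent patterns $(c^l,\sigma^l)$ from $\nu$, and let $a_l=a_P(c^l)$. We have $|a_l|\leq C$ and $|\Phi_P|\leq\Lambda M|P|$. By Chebyshev's inequality, for some $h$ depending only on $\beta,M,d,\Lambda$ there is a sample with
$$\Big|2^{-h}\sum_la_l-\bar a\Big|\leq\beta,\qquad 2^{-h}\sum_l\Phi_P(c^l,\sigma^l)\leq\mathbb E_\nu[\Phi_P]+\beta|P| . \tag{5}$$

Fix this sample and place its patterns at the leaves of a complete binary tree. For a tree vertex $v$, let $a_v$ be the average of $a_l$ over the leaves below $v$. If $v$ has children $v^+$ and $v^-$, write $a_{v^\pm}=a_v\pm\alpha_v$. Since $d\geq2$, we can choose a unit vector $\omega_v$ orthogonal to $\alpha_v$.

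*Step 2: A random partition of the cube.* Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in $[\beta,1-\beta]^d$, and equal to $1$ on $[2\beta,1-2\beta]^d$. Let $\tau:\mathbb R\to[-1,1]$ be smooth and $1$-periodic with mean zero. We require $|\tau|=1$ outside two intervals per period, of total length $\beta2^{-h}$. Let $\hat\tau$ be its periodic primitive with $\hat\tau(0)=0$.

Take independent uniform signs $\epsilon_v$, and frequencies $q_v\geq1$ that depend only on the depth of $v$. Define
$$\tau_v(y)=\tau(q_v\omega_v\cdot y),\qquad \theta_{\rm root}=\chi,\qquad \theta_{v^\pm}=\theta_v\,\frac{1\pm\epsilon_v\tau_v}2 .$$
Then $\theta_l\geq0$ and $\sum_l\theta_l=\chi$. Telescoping over the internal vertices gives
$$\sum_l\theta_la_l=\chi a_{\rm root}+\sum_v\epsilon_v\theta_v\tau_v\alpha_v. \tag{6}$$

The vector field
$$Z_v=q_v^{-1}(\alpha_v\omega_v^{\rm T}-\omega_v\alpha_v^{\rm T})\,\nabla\big[\theta_v\,\hat\tau(q_v\omega_v\cdot y)\big]$$
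is divergence-free, being a constant skew-symmetric matrix times a gradient. Since $\omega_v\perp\alpha_v$,
$$Z_v=\theta_v\tau_v\alpha_v+O(\|\nabla\theta_v\|_\infty/q_v).$$
The function $\theta_v$ involves only frequencies of smaller depth. We can therefore choose the frequencies depth by depth so that these errors sum to at most $\beta$. By (5) and (6),
$$\sum_l\theta_la_l-\chi\bar a+\psi=\sum_v\epsilon_vZ_v \tag{7}$$
for a smooth field $\psi$ with $|\psi|\leq2\beta$, supported in $[\beta,1-\beta]^d$. The $C^2$ norms of $\chi$, the $\theta_l$, and the components $\psi_k$ sum to at most some $H$ that depends only on $\beta,M,d,\Lambda$.

*Step 3: Construction of the circulation.* For $k=1,\dots,d$, let $u^k$ send one unit along each grid edge of $P$ in direction $k$, using the paths fixed in the Appendix. This current is bounded by $C$ and divergence-free at the interior nodes. Its mean on each subcube differs from the $k$th unit vector by $O(\rho/m)$, which is at most $1/\rho$ for large $\rho$.

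The right side of (7) is divergence-free, so Lemma 4.2 applies to
$$\sum_l\theta_lc^l-\chi\bar c+\sum_k\psi_ku^k .$$
For large $\rho$ it yields a circulation $g$ with
$$\bar c+g=(1-\chi)\bar c+\sum_l\theta_lc^l+O(\beta). \tag{8}$$
Apart from the error term, this is a convex combination on each link. Hence $\|\bar c+g\|_\infty\leq1+C\beta$. Define $\sigma=(1-\chi)\mathbf 1+\sum_l\theta_l\sigma^l$.

*Step 4: The cost.* Call a node $i$ *pure* if $\chi(y_i)=1$ and $|\tau_v(y_i)|=1$ for all $v$. Purity does not depend on the signs. For each $v$, count cells along lines in a coordinate direction in which $\omega_v$ has a component of modulus at least $d^{-1/2}$. This shows that $|\tau_v|\neq1$ on a fraction $O(\beta2^{-h}+q_v/m)$ of the cells. Thus, for large $\rho$, at most $C\beta|P|$ nodes are not pure.

At a pure node, exactly one leaf $l$ has $\theta_l(y_i)=1$, and this leaf is uniformly distributed. On the links within distance $r$ of $i$ we have $\theta_l\geq1-CHr/m\geq1-\beta$. By (8) and the Lipschitz property,
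$$\Phi_i(\bar c+g,\sigma)\leq\Phi_i(c^l,\sigma^l)+CM\beta .$$
At the other nodes use $|\Phi_i|\leq M$. Averaging over the signs and applying (5), we find a choice of signs with
$$\Phi_P(\bar c+g,\sigma)\leq\mathbb E_\nu[\Phi_P]+CM\beta|P| .$$
It remains to take $\beta\leq\gamma/(CM)$. ∎

## V. Semistable $\mathcal H_2$ Near-Optimal Design for Network Systems

Call a pair or pattern *discrete* if each $c_e$ is a multiple of $1/\rho$ and each $\sigma_e$ is one of the numbers $\underline s+(1-\underline s)k/\rho$, $k=0,\dots,\rho$. We use the integrality theorem for flows [18, Ch. 11] in the following form. Every circulation can be turned into a discrete circulation by rounding each entry up or down to a multiple of $1/\rho$. Entries that are already multiples are unchanged.

Give each discrete pattern $\mathsf p$ on $P$ the price
$$\pi_P(\mathsf p)=\begin{cases}\Phi_P(\mathsf p),&\mathsf p\text{ uniform},\\ 4M|\mathcal V_P|,&\text{otherwise},\end{cases}$$
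and denote its current by $c^{\mathsf p}$. For a level $j$, let $P$ range over the level-$j$ cubes in $\Omega$. Consider the following linear program in a current $c$ and probability vectors $\nu_P$:
$$\begin{aligned}\text{minimize}\quad&\sum_P\sum_{\mathsf p}\nu_P(\mathsf p)\pi_P(\mathsf p)\\ \text{subject to}\quad&\operatorname{div}c=0,\qquad\|c\|_\infty\leq1,\qquad c|_{\mathcal E_P}=\sum_{\mathsf p}\nu_P(\mathsf p)c^{\mathsf p}\ \text{ for all }P.\end{aligned} \tag{9}$$

**Algorithm 1** (cases *b)* and *c)*, rational accuracy $\delta\in(0,1)$).

1. Take $r,M,\Phi_i$ from Lemma 3.4. Set $\gamma=\delta/M$, and fix an integer $\rho\geq\max\{\rho_0,r/\gamma\}$.
2. If $L<\rho^{j_*+1}$, return the discrete admissible pair that minimizes $\sum_i\Phi_i$.
3. Otherwise solve (9) for $j=3,\dots,j_*$. Keep the level with the smallest optimal value, together with its optimal current $c$.
4. In each cube $P$ of that level, minimize $\Phi_P(c+g_P,\sigma)$ by enumeration. The search is over discrete $\sigma$ on $\mathcal E_P$ and discrete circulations $g_P$ inside $\mathcal V_P$ with $\|c+g_P\|_\infty\leq1+2\gamma$.
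5. Set $\sigma_e=1$ on the remaining links. Return this $\sigma$ and the current $(c+\sum_Pg_P)/(1+2\gamma)$.

**Theorem 5.1.** Fix $d\geq2$, $\Lambda\geq1$, and $\varepsilon>0$. There is a deterministic polynomial-time algorithm that, given a lattice-like network of dimension $d$ and rational data $A,N,R_1,R_2,\underline s$ satisfying Assumptions 2.1 and 2.2, returns an admissible gain $K$ with
$$J(K)\leq(1+\varepsilon)J^* .$$
It solves a bounded number of linear programs of size linear in $n$, and at most $n$ search problems of bounded size. These bounds depend only on $d,\Lambda,\varepsilon$.

*Proof.* By Lemma 3.2, it suffices to achieve an additive error that is an arbitrarily small multiple of $n$. In case *a)*, Lemma 3.3 and $J^*\leq Cn$ show that imposing $s_e\geq\eta/(\Lambda+\Lambda^2)$ raises the infimum by at most $C\sqrt\eta\,n$. For fixed $\eta$, the restricted problem falls under case *b)* with a larger $\Lambda$. We may therefore assume case *b)* or *c)* and run Algorithm 1.

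Let $\Phi^*$ be the minimum of $\sum_i\Phi_i$ over admissible pairs. Rounding a minimizer gives a discrete admissible pair of value at most $\Phi^*+Mn/\rho$. This settles Step 2, where $n$ is bounded. Otherwise, at every level $j\geq3$, at most $Crn/\rho$ nodes fail to be interior to a cube in $\Omega$.

We first bound the value of (9). Apply Lemma 4.1 to the rounded minimizer. At the resulting level, let each $\nu_P$ be concentrated on the restriction of that pair to $\mathcal E_P$. This is feasible for (9), and the nonuniform cubes contain at most $Cn/\rho$ nodes. Hence the value selected in Step 3 is at most
$$\Phi^*+CMrn/\rho\leq\Phi^*+C\delta n. \tag{10}$$

Next we bound the outcome of Step 4. Fix $P$, and let $t$ be the mass that the selected $\nu_P$ gives to nonuniform patterns. If $t<1$, let $\nu$ be $\nu_P$ conditioned on uniformity, with expected current $\bar c$. On $\mathcal E_P$ we then have $c=(1-t)\bar c+tc'$ with $\|c'\|_\infty\leq1$. Take $g$ and $\sigma$ from Theorem 4.1. The current
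$$c+(1-t)g=(1-t)(\bar c+g)+tc'$$
has maximum norm at most $1+\gamma$, and it differs from $\bar c+g$ by at most $3t$. Consequently,
$$\begin{aligned}\Phi_P(c+(1-t)g,\sigma)&\leq\mathbb E_\nu[\Phi_P]+\gamma|P|+3tM|\mathcal V_P|\\&\leq(1-t)\mathbb E_\nu[\Phi_P]+4tM|\mathcal V_P|+\gamma|P|\\&=\sum_{\mathsf p}\nu_P(\mathsf p)\pi_P(\mathsf p)+\gamma|P| .\end{aligned}$$
If $t=1$, the last bound holds with $g=0$. Rounding $(1-t)g$ and $\sigma$ gives a candidate for Step 4 and adds at most $M|\mathcal V_P|/\rho$.

Finally, the current in Step 5 is a circulation of maximum norm at most one, so the output is admissible. The rescaling changes each entry by at most $2\gamma$. Summing over the cubes and using (10), the output satisfies $\sum_i\Phi_i\leq\Phi^*+C\delta n$. Lemma 3.4 now gives $J(K)\leq J^*+C\delta n$.

The numbers of levels, of links per cube, and of discrete patterns per cube are independent of $n$. This proves the claims about running time. ∎

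**Remark 5.1.** The estimates use $S\geq0$, but not the signs of the individual directed weights. Hence Theorem 5.1 also holds if $|c_e|\leq s_e$ is relaxed to $|c_e|\leq1$, which allows negative weights. One then sets $s_e=\sigma_e$ in Lemma 3.4. ◆

**Remark 5.2.** The degree of the polynomial running time does not depend on $\varepsilon$, but the constants grow extremely fast as $\varepsilon\to0$. Algorithm 1 settles a question of complexity and is not proposed as a practical solver. ◆

## VI. Complexity Analysis for General Networks

Theorem 4.1 needs room to place different currents side by side. A long path has no such room, since it carries a single current along its whole length. This makes the problem hard once links may be removed from the lattice.

**Theorem 6.1.** There is $\varepsilon_0>0$ with the following property. Consider instances that satisfy Assumptions 2.1 and 2.2 *b)* with $\Lambda=30$, and in which $\mathcal G$ is a subgraph of the nearest-neighbor lattice $\mathbb Z^3$. Unless P = NP, no polynomial-time algorithm returns an admissible gain with $J(K)\leq(1+\varepsilon_0)J^*$ on all of them. This holds even for $A=-\Delta$, $\underline s=1$, and independent link noise.

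*Proof.* Unless P = NP, the maximum cut of a cubic graph cannot be approximated in polynomial time within some fixed factor [19]. Let $\Gamma$ be a cubic graph with $k$ vertices and Laplacian $\Delta_\Gamma$. We may assume that it is connected and that $k$ is large.

*A cost with two minima.* The function $\Psi$ in (4) is strongly convex on $[0,1]$, and $\Psi'(9/16)=-\lambda$ with $\lambda=1792/10125$. Hence, for a suitable constant $U_0$, the function $U(c)=\Psi(c^2)+\lambda c^2-U_0$ satisfies
$$U(\pm3/4)=0,\qquad U(c)\geq(|c|-3/4)^2/C\quad\text{for }|c|\leq1. \tag{11}$$

*The network.* Let $\kappa$ be a large fixed integer and $\ell=k^9$. For each vertex $v$ of $\Gamma$ create two nodes $v^+$ and $v^-$. Join these nodes by internally disjoint paths, made of segments that carry the local data of Example 3.1:

- From $v^-$ to $v^+$, a Type II segment of length $\kappa^2\ell$ followed by a Type I segment of length $\lambda\kappa^2\ell$. Call its current $z_v$.
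- From $v^+$ to $v^-$, a Type I segment of length $\ell$. Call its current $y_v$.
- For each edge $uv$ of $\Gamma$, Type I segments of length $\kappa\ell/2$ from $u^+$ to $v^+$ and from $u^-$ to $v^-$. Call their currents $g^+_{uv}$ and $g^-_{uv}$.

Lengths need only be correct up to two links. Set $A=-\Delta$, $R_1=N$, and $\underline s=1$, and let the diagonal matrix $R_2$ vanish at the junctions. Degrees are at most $5$ and $n_e\in\{1,2,3\}$, so the assumptions hold.

A graph with $O(k)$ vertices and degree at most $6$ can be drawn in polynomial time in a box of side $O(k)$ in $\mathbb Z^3$, with its edges represented by internally disjoint lattice paths [20]. Apply this to the junction graph, after subdividing parallel edges, and dilate the drawing by $k^5$. Each path now has length $O(k^8)$ and contains a straight piece of length $k^5$. A zigzag of amplitude at most $k^5/4$ in the middle third of that piece can add any even length up to $k^{10}/20$ without meeting another path. Thus the network can be realized as a subgraph of $\mathbb Z^3$.

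*The cost.* Apply Lemma 3.4 with $\delta=\kappa^{-4}$, both to this network and to long rings. At distance greater than $r$ from the ends of a segment, $\Phi_i$ is the same as on the corresponding ring with the same current. The remaining $O(rk)$ nodes are a vanishing fraction of the network. By Example 3.1, for large $k$,
$$|J-J_0-\ell Q|\leq3\delta n,\qquad Q=\kappa^2\sum_vU(z_v)+|y|^2+\frac\kappa2\big(|g^+|^2+|g^-|^2\big), \tag{12}$$
where $J_0$ does not depend on the gain.

Conservation at the junctions reads $\operatorname{div}g^+=z-y=-\operatorname{div}g^-$. For fixed $z$, least squares gives
$$|y|^2+\frac\kappa2\big(|g^+|^2+|g^-|^2\big)\geq z^{\rm T}Wz,\qquad W=(I+\Delta_\Gamma/\kappa)^{-1}.$$
Equality holds for $y=Wz$ and $g^+_{uv}=-g^-_{uv}=(y_u-y_v)/\kappa$. Since $W$ is a stochastic matrix, these currents are bounded by one when $\kappa\geq2$.

Let $\zeta\in\{\pm1\}^k$ be the sign vector of $z$, and let $\operatorname{cut}(\zeta)=\zeta^{\rm T}\Delta_\Gamma\zeta/4$. By (11) and $0\leq W\leq I$,
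$$Q\geq\frac{\kappa^2}{C}\Big|z-\frac34\zeta\Big|^2-\frac32\sqrt k\,\Big|z-\frac34\zeta\Big|+\frac9{16}\zeta^{\rm T}W\zeta .$$
Since $W=I-\Delta_\Gamma/\kappa+O(\kappa^{-2})$, it follows that
$$Q\geq\frac{9k}{16}-\frac9{4\kappa}\operatorname{cut}(\zeta)-\frac{Ck}{\kappa^2}. \tag{13}$$
Conversely, for every $\zeta$, the choice $z=3\zeta/4$ with the least-squares currents attains the right side of (13) up to $Ck/\kappa^2$.

Put $\varepsilon_0=\kappa^{-4}$. We have $J^*\leq Cn$ and $n\leq C\kappa^2k\ell$. By (12), a gain with $J\leq(1+\varepsilon_0)J^*$ therefore minimizes $Q$ up to $Ck/\kappa^2$. By (13), the signs of its currents $z_v$ define a cut within $Ck/\kappa$ of the maximum. The maximum cut is at least $3k/4$. For sufficiently large $\kappa$, an algorithm producing such gains would thus imply P = NP. ∎

## VII. Conclusion

Under Assumptions 2.1 and 2.2, the LQS problem for average consensus with bounded directed weights has a polynomial-time approximation scheme on lattice-like networks of every dimension $d\geq2$. The cost is nearly local, and the nonconvexity in the conserved current can be removed on large scales by interleaving local designs. On subgraphs of $\mathbb Z^3$ with fixed total link weights, the same current makes sufficiently accurate approximation NP-hard. The results do not cover unbounded weights, arbitrary planar networks, or node noise when $d\leq2$ or $\underline s=0$.

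## Appendix

In a lattice-like network, choose a representative node in each cell. For each pair of cells whose indices differ by a unit vector, fix a path between their representatives that stays inside the two cells. These paths have length at most $2\Lambda$, and each link lies on at most $2d$ of them.

**Lemma A.1.** Let $p$ be as in Lemma 3.1. For each $k\geq1$ there is an orthogonal projector $\Pi_k$ of rank at most $n/k$ with $\Pi\leq Ck^{2/p}\Delta+\Pi_k$.

*Proof.* We partition the nodes into parts of at least $k$ nodes, each with Poincaré constant at most $Ck^{2/p}$. This means that the sum of squared deviations of a vector from its mean on the part is at most $Ck^{2/p}$ times the sum of its squared differences across the links of the part.

For $p=1$, split a spanning tree into subtrees with between $k$ and $Ck$ nodes, which is possible since degrees are bounded. A connected graph with $q$ nodes has Poincaré constant at most $q^2$, by the Cauchy–Schwarz inequality along paths.

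For $p=d$, use boxes of cells with sides between $k^{1/d}$ and $4k^{1/d}$. The Poincaré constant of a grid box is at most a constant times the square of its longest side. Apply this to the representatives, using the fixed paths, and compare every other node with its representative.

If the network is too small for such a partition, use a single part, for which the same Poincaré bound holds. In every case, let $\Pi_k$ project onto the vectors of sum zero that are constant on each part. Its rank is the number of parts minus one. Summing the Poincaré inequalities proves the claim. ∎

**Lemma A.2.** Let $B$ be a cube of side $k$, and let $f:\mathcal V_B\to\mathbb R$ have sum zero. Then $f=\operatorname{div}g$ for a current $g$ on the links inside $\mathcal V_B$ with $\|g\|_\infty\leq Ck\|f\|_\infty$.

*Proof.* Regard $f$ as a load, and move the load of each cell to its representative. Then equalize the load along every grid line in the first coordinate direction. This does not increase the maximum absolute load, and it sends at most $2k$ times that maximum across each grid edge. After the same operation in all $d$ directions, the load is zero. Realizing the grid edges by the fixed paths gives $g$. ∎
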